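# Exact normal-theory tests in non-Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Under conditional independence, the $t$-test for a partial correlation is known to be exact if either of the two variables has a normal linear regression on the covariates. We prove the converse for regressions with an intercept and at least one covariate: exactness for every design and every large sample size forces one of the two regressions to be normal linear. The conditional distributions are only assumed non-degenerate. For positive continuous densities, a second characterization uses a single sample size and does not presuppose conditional independence. For such densities on three or more variables, it follows that all similar tests of a Gaussian graphical model based on the sample mean and covariance stay exact if and only if the density is a Gaussian kernel fitting the graph, times an arbitrary function of one clique. Skew-normal graphical models have this form.

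*Key words:* characterization of normality, conditional independence graph, partial correlation, selection, similar test, skew-normal distribution

## 1. Introduction

The edges of a graphical model for continuous data are usually tested by Gaussian methods, above all by Fisher's (1924) test for a partial correlation; see Lauritzen (1996, ch. 5) and Drton & Perlman (2007). It is natural to ask for which distributions these tests have their nominal size in finite samples.

An answer is suggested by the work of Capitanio, Azzalini & Stanghellini (2003) on the extended skew-normal density

$$\phi_k(w-\xi;\Omega)\,\Phi\{\alpha_0+\alpha^{\rm T}\omega^{-1}(w-\xi)\}/\Phi(\tau),\qquad w\in\mathbb R^k. \tag{1}$$

Here $\omega$ is the diagonal matrix of scale parameters and $\alpha_0$ is determined by $(\Omega,\alpha,\tau)$. They showed that $u$ and $v$ are adjacent in the conditional independence graph exactly when $(\Omega^{-1})_{uv}\ne0$ or $\alpha_u\alpha_v\ne0$. Hence (1) is a special case of

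$$f(w)=\exp\{-Q(w)\}\,h(w_C), \tag{2}$$

where $Q$ is a quadratic polynomial with no term $w_uw_v$ for non-adjacent $u\neq v$, the set $C$ is complete, and $h$ is arbitrary. We call (2) a *one-clique density* for the graph. The confinement of non-normality to one clique may look like a peculiarity of the skew-normal construction. This paper shows that it describes the full range of exact validity of the Gaussian tests.

One direction is classical. The sample correlation of two independent variables has its normal-theory distribution as soon as one of them is normal (Muirhead, 1982, sect. 5.1). Shah & Bühlmann (2023) give the version with covariates: a normal linear model for either variable makes the $t$-test exact. Box & Watson (1962) found that the effect of non-normality on regression tests is governed approximately by a product of two kurtosis measures, and an exact product formula of this kind is our starting point.

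The nearest converses known to us concern a single variable. They are the characterization of normality by the distribution of the one-sample $t$-statistic (Bondesson, 1983), and those by independence or constant regression of sample statistics (Lukacs, 1942; Kagan *et al.*, 1973). In our problem either variable may be arbitrary, and one must exclude that two non-normal variables compensate for each other. At the population level, Baba *et al.* (2004) and Loh & Wainwright (2013) give conditions under which conditional independence produces zeros in an inverse covariance matrix.

Section 2 proves the converse for the $t$-test, with an intercept, at least one covariate, and exactness required for all designs of all large sizes. No moments, densities or smoothness in the covariates are assumed. Section 3 gives characterizations of positive continuous densities by a single sample size and by population partial correlations. Section 4 deduces that, among positive continuous densities on $k\ge3$ variables, the Gaussian tests are exact precisely for the densities (2). The converse for the plain correlation coefficient, without covariates, is left open.

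## 2. The test for a partial correlation

### 2.1. Definitions

Let $q\ge1$, and let $\mathcal Z\subseteq\mathbb R^q$ be any set not contained in an affine hyperplane. For each $z\in\mathcal Z$, let $F_z$ and $G_z$ be non-degenerate distributions on $\mathbb R$. The family $(F_z)$ is *normal linear* if $F_z=N(\mu(z),\sigma^2)$ with $\mu$ affine and $\sigma$ constant.

A *design* of size $n\ge q+3$ is a list $z_1,\dots,z_n\in\mathcal Z$, with repetitions allowed, such that the matrix with rows $(1,z_i^{\rm T})$ has rank $q+1$. Let $\Pi$ be the projection on its residual space, of dimension $d=n-q-1$. We observe vectors $X$ and $Y$ with components $X_i\sim F_{z_i}$ and $Y_i\sim G_{z_i}$, all independent. The sample partial correlation is

$$r=\langle U_X,U_Y\rangle,\qquad U_X=\Pi X/|\Pi X|,\quad U_Y=\Pi Y/|\Pi Y|.$$

If there are atoms, the distribution of $r$ is taken conditionally on $\Pi X\ne0$ and $\Pi Y\ne0$. This event has positive probability, and $U_X,U_Y$ are independent given it.

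*Fisher's distribution* is that of one coordinate of a uniform unit vector in $\mathbb R^d$. It has mean $0$ and variance $1/d$. The test is *exact* for the design if $r$ has this distribution, that is, if $r\{(d-1)/(1-r^2)\}^{1/2}\sim t_{d-1}$.

We shall use Cramér's (1936) theorem: if a sum of two independent variables is normal, then both are normal.

### 2.2. Two sums of squares

Let $F,F'$ be non-degenerate. Write $S_j$ and $S'_m$ for the sums of squares about the mean in independent samples of sizes $j$ from $F$ and $m$ from $F'$. For $j,m\ge2$ define

$$\Delta(j,m)=\mathbb E\Big\{\frac{S_j}{S_j+S'_m}-\frac{j-1}{j+m-2}\,;\ S_j+S_m'>0\Big\}.$$

Exchanging $(F,j)$ with $(F',m)$ only changes the sign of $\Delta$. Call a set of positive integers *large* if the sum of its reciprocals diverges.

**Lemma 1**
*Fix $m$. If $\Delta(j,m)=0$ for a large set of $j$, then $\Delta(j,m)=0$ for all $j\ge2$.*

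*Proof.* Put $H_t(a)=\int e^{-t(x-a)^2}dF(x)\in(0,1]$. Since $\sum(x_i-a)^2=S_j+j(\bar x-a)^2$, integration over $a$ gives

$$L_j(t):=\mathbb E\,e^{-tS_j}=(jt/\pi)^{1/2}\int H_t(a)^j\,da .$$

Let $\pi_j=\sum_xF(\{x\})^j$, and define $\pi'_m$ likewise. Then

$$\Delta(j,m)=\frac{(m-1)(1-\pi_j\pi'_m)}{j+m-2}-\int_0^\infty \mathbb E\{S'_me^{-tS'_m}\}\,L_j(t)\,dt .$$

These expressions are analytic in complex $j$ with $\operatorname{Re}j>1$. In that half-plane $|L_j(t)|\le|j|^{1/2}$, because $(t/\pi)^{1/2}\int H_t=1$. Hence $j^{-1/2}\Delta(j,m)$ is bounded and analytic there. The zeros of such a function satisfy the Blaschke condition unless it vanishes identically (Rudin, 1987, th. 15.23). A large set of integers violates this condition. ∎

**Lemma 2**
*If $\Delta(j,m)=0$ for all $j,m\ge2$, then $F$ and $F'$ are normal with the same variance.*

*Proof.* Write $N=S'_m$ and $\psi(x)=x/(x+N)$, and let $m\to\infty$. Then $N/m$ converges in probability to the variance $\sigma'^2\in(0,\infty]$ of $F'$. Also, $N$ is at least a sum of $\lfloor m/2\rfloor$ independent copies of $S_2'$, so $\mathbb P(N<cm)$ is exponentially small for some $c>0$. Let $\mathbb E_m$ denote expectation restricted to $\{N\ge cm\}$. For fixed $j$ and some $\rho<1$, the hypothesis gives

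$$\mathbb E_m\psi(S_j)=\frac{j-1}{j+m-2}+O(\rho^m). \tag{3}$$

In this proof $X\sim F$ is a scalar variable.

*Step 1: four moments.* In a sample of size three, let $D_1,D_2,D_3$ be the halved squared differences of pairs. Then $D_i\le S_3$, $\sum D_i=\frac32S_3$ and $\sum D_i^2=\frac98S_3^2$. Therefore

$$\frac23\sum_i\psi(D_i)-\psi(S_3)=\frac23\sum_i\frac{D_i(S_3-D_i)}{(D_i+N)(S_3+N)}\ge\frac14\psi(S_3)^2 .$$

By (3), the left side has restricted expectation $2/\{m(m+1)\}+O(\rho^m)$. The variables $m\psi(S_3)1_{\{N\ge cm\}}$ are thus bounded in $L^2$. Their means tend to $2$, and they converge in probability to $S_3/\sigma'^2$. It follows that $\sigma'^2<\infty$, that $\mathbb ES_3=2\sigma'^2$, and that $\mathbb ES_3^2<\infty$. So the two variances agree and $\mathbb EX^4<\infty$. We scale the common variance to $1$.

*Step 2: an even cumulant vanishes.* Put $a_i(j)=\mathbb ES_j^i$. Assume, for some $p\ge2$, that $\mathbb EX^{2p}<\infty$ and that $a_i$ is a polynomial of degree at most $i$ for each $i<p$. By step 1 this holds for $p=2$. Expand

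$$\psi(x)=\sum_{i=1}^p(-1)^{i-1}(x/N)^i+(-1)^pR(x/N),\qquad R(y)=\frac{y^{p+1}}{1+y}.$$

Let $\nabla$ be the forward difference of order $p+1$ in $j$. Applying it to (3) gives

$$\nabla a_p(j)\;\mathbb E_mN^{-p}-\nabla\,\mathbb E_mR(S_j/N)=O(m^{-p-1}).$$

By dominated convergence, $m^p\mathbb E_mN^{-p}\to1$ and $m^p\mathbb E_mR(S_j/N)\to0$. Hence $\nabla a_p=0$, so $a_p$ is a polynomial of degree at most $p$, and

$$\nabla\,\mathbb E_mR(S_j/N)=O(m^{-p-1}). \tag{4}$$

On the other hand,

$$a_p(j)=\sum_{l=0}^p\binom pl(-j)^{-l}\,\mathbb E\Big\{\Big(\sum X_i^2\Big)^{p-l}\Big(\sum X_i\Big)^{2l}\Big\}.$$

Each expectation on the right is a polynomial in $j$ without constant term. For $l=p$ its linear coefficient is the cumulant $\kappa_{2p}$ of $F$. The coefficient of the negative power $j^{1-p}$ in $a_p$ is therefore $(-1)^p\kappa_{2p}$, and so $\kappa_{2p}=0$.

*Step 3: two more moments.* Put $\lambda_j=1-1/j$. For each $j$ and $\varepsilon>0$ there is a constant $K$ such that, for every fixed $N>0$,

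$$\big|\mathbb ER(S_j/N)-j\,\mathbb ER(\lambda_jX^2/N)\big|\le\varepsilon\,\mathbb ER(X^2/N)+KN^{-p-1}. \tag{5}$$

To prove this, compare $R(S_j/N)$ with $\sum_iR(\lambda_jX_i^2/N)$. Let $M_1\ge M_2$ be the two largest $|X_i|$, and let $\eta$ be small.

If $M_2\le\eta M_1$, then $S_j=\lambda_jM_1^2\{1+O(\eta)\}$. Since $R(ty)/R(y)$ lies between $t^p$ and $t^{p+1}$, the difference is $O(\eta)R(M_1^2/N)$. If $M_2>\eta M_1$, both quantities are at most a constant times $\eta^{-2}M_1^{2p}M_2^2N^{-p-1}$, and $M_1^{2p}M_2^2$ is integrable. This gives (5).

Next, with $s=y/(1+y)\in[0,1]$,

$$\frac{jR(\lambda_jy)}{R(y)}=\frac{j(1-1/j)^{p+1}}{1-s/j}=j+(s-p-1)+\sum_{l\ge1}b_l(s)j^{-l}.$$

Here $|b_l(s)|\le2^{p+1}$, and

$$b_1(s)=\tbinom{p+1}2-(p+1)s+s^2\ge p(p-1)/2\ge1 .$$

Applying $(-1)^{p+1}\nabla$ to the expansion gives $(p+1)!\,b_1(s)j^{-p-2}+O(j^{-p-3})$, uniformly in $s$. We can therefore fix $j$ and $\delta>0$ such that

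$$(-1)^{p+1}\nabla\{jR(\lambda_jy)\}\ge\delta R(y)\qquad\text{for all }y\ge0 .$$

Combine this with (4) and with (5) for $j,\dots,j+p+1$, taking $\varepsilon<2^{-p-2}\delta$. The result is $\mathbb E_mR(X^2/N)=O(m^{-p-1})$. Since $m^{p+1}R(X^2/N)\to X^{2p+2}$ in probability, Fatou's lemma gives $\mathbb EX^{2p+2}<\infty$. The assumption of step 2 now holds for $p+1$.

By induction, all moments are finite and $\kappa_{2p}=0$ for $p\ge2$. The difference of two independent copies of $X$ then has the moments of a normal variable, so it is normal. By Cramér's theorem $F$ is normal, and by symmetry so is $F'$. ∎

### 2.3. Non-linear means

Let $P_l$ be the orthogonal polynomial of degree $l$ for Fisher's distribution. A variable in $[-1,1]$ has this distribution exactly when each $P_l$ with $l\ge1$ has mean zero.

Suppose that $U$ is the direction of a $N_d(\delta e,I)$ vector, where $|e|=1$ and $\delta>0$. Its density on the sphere is $g(\langle u,e\rangle)$, with $g(x)\propto\int_0^\infty t^{d-1}e^{-t^2/2+\delta tx}dt$. For every unit vector $v$, the Funk–Hecke formula gives

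$$\mathbb EP_l(\langle U,v\rangle)=c_lP_l(\langle e,v\rangle),\qquad c_l>0. \tag{6}$$

The constant is positive because, by Rodrigues' formula, it is a positive multiple of $\int_{-1}^1 g^{(l)}(x)(1-x^2)^{l+(d-3)/2}dx$.

**Lemma 3**
*Suppose that $F_z=N(\mu(z),\sigma^2)$ with $\mu$ not affine on $\mathcal Z$. If the test is exact for all designs of infinitely many sizes, then $(G_z)$ is normal linear.*

*Proof.* All designs below have one of the given sizes, taken sufficiently large. If a design has $\Pi\mu\ne0$, put $e=\Pi\mu/|\Pi\mu|$. Exactness and (6) show that

$$\langle U_Y,e\rangle\ \text{has Fisher's distribution.} \tag{7}$$

Take any two points of $\mathcal Z$ and extend them to an affine basis within $\mathcal Z$. Add a point where $\mu$ differs from its affine interpolant on that basis. The resulting set $D$ of $q+2$ points has, up to a factor, a unique relation $\sum_{z\in D}\lambda_z(1,z^{\rm T})=0$, and $\sum\lambda_z\mu(z)\ne0$.

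Consider designs using each $z\in D$ exactly $n_z\ge1$ times. The residual space is the orthogonal sum of the within-group contrasts and the line through $e$. So (7) says that, given $\Pi Y\neq0$,

$$t=\frac{\sum\lambda_z\bar Y_z}{s\,(\sum\lambda_z^2/n_z)^{1/2}}\sim t_{d-1}, \tag{8}$$

where $s^2$ is the pooled within-group variance.

First let $\lambda_{z^*}\ne0$. Take $n_{z^*}=1$ and let the other $n_z$ grow in equal proportions, so that $\mathbb P(\Pi Y\neq0)\to1$. For any $K$ we have

$$|\bar Y_z|\le K+\epsilon_K^{1/2}(|\bar Y_z|+s_z),$$

where $s_z$ is the standard deviation in group $z$ and $\epsilon_K$ is the fraction of that group exceeding $K$ in modulus. If one of the growing groups had infinite variance, we would get $s\to\infty$ and $\bar Y_z/s\to0$ for every $z$. Then $t\to0$ in probability, contrary to (8).

These groups therefore have finite means $\nu_z$ and finite variances, with average $\bar v$ say. In the limit, (8) gives

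$$\frac{\lambda_{z^*}Y_{z^*}+\sum_{z\ne z^*}\lambda_z\nu_z}{|\lambda_{z^*}|\,\bar v^{1/2}}\sim N(0,1).$$

Thus $G_{z^*}$ is normal and $\sum_{z\in D}\lambda_z\nu_z=0$. Its variance equals $\bar v$, and hence also the average $v$ of all $q+2$ variances, which does not depend on $z^*$.

Now let $\lambda_{z^*}=0$. Use $z^*$ twice, use the other points with $\lambda_z=0$ once, and place the remaining observations where $\lambda_z\neq0$. Then $\langle Y,e\rangle\sim N(0,v)$ is independent of $s$. Moreover $(d-1)s^2$ is the sum of a $v\chi^2_{d-2}$ variable and the independent variable $(Y'-Y'')^2/2$, where $Y',Y''$ are the observations at $z^*$.

The characteristic function of $\log|\langle Y,e\rangle|$ has no zeros, so (8) forces $(d-1)s^2\sim v\chi^2_{d-1}$. Dividing Laplace transforms gives $(Y'-Y'')^2/2\sim v\chi_1^2$. As $Y'-Y''$ is symmetric, it is normal, and Cramér's theorem shows that $G_{z^*}$ is normal with variance $v$.

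The two initial points were arbitrary, so $G_z=N(\nu(z),v)$ throughout $\mathcal Z$. If $\nu$ were not affine, some design would have both $\Pi\mu\ne0$ and $\Pi\nu\ne0$. With $e'=\Pi\nu/|\Pi\nu|$, (6) and (7) would give $P_1(\langle e,e'\rangle)=P_2(\langle e,e'\rangle)=0$. This is impossible, since $P_1(x)\propto x$ and $P_2(x)\propto x^2-1/d$. ∎

### 2.4. The converse to Fisher's result

**Proposition 1** (Exactness of the $t$-test)
*In the setting of section 2.1, let $\mathcal N$ be a large set of sample sizes, for instance all $n\ge n_0$. The test is exact for every design with size in $\mathcal N$ if and only if at least one of the families $(F_z)$ and $(G_z)$ is normal linear.*

*Proof.* If $(F_z)$ is normal linear, then $U_X$ is uniform and independent of $U_Y$, so the test is exact. The same holds with the roles exchanged.

For the converse, take $z\ne z'$ and extend them to an affine basis within $\mathcal Z$. Use $z$ and $z'$ respectively $j\geq2$ and $m\geq2$ times, and each other basis point once. Then $n=j+m+q-1$ and $d=j+m-2$. Let $\Pi_1,\Pi_2$ project on the contrasts within the two groups. Invariance under permutations within groups gives

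$$\mathbb E\,U_XU_X^{\rm T}=\frac{\beta_X}{j-1}\Pi_1+\frac{1-\beta_X}{m-1}\Pi_2,\qquad\beta_X=\mathbb E|\Pi_1U_X|^2,$$

and similarly for $Y$. The trace of the product of these two matrices is $\mathbb Er^2$. With $\beta_0=(j-1)/d$, this yields

$$\mathbb Er^2-\frac1d=\Big(\frac1{j-1}+\frac1{m-1}\Big)(\beta_X-\beta_0)(\beta_Y-\beta_0).$$

Define $\Delta_X$ from $(F_z,F_{z'})$ and $\Delta_Y$ from $(G_z,G_{z'})$ as in section 2.2. Exactness implies $\Delta_X(j,m)\Delta_Y(j,m)=0$ whenever $j+m+q-1\in\mathcal N$.

For each $m$, one of the two factors vanishes on a large set of $j$, and hence for all $j$ by lemma 1. The same factor does so for a large set of $m$. Lemma 1, applied in the second argument, shows that this factor vanishes identically. By lemma 2, either $F_z,F_{z'}$ or $G_z,G_{z'}$ are normal with a common variance.

Write $z\sim_Xz'$ if $z=z'$ or the first alternative holds, and define $\sim_Y$ similarly. These are equivalence relations, and every pair is related by one of them. Suppose that $z\not\sim_Xz'$ for some pair. Then $z\sim_Yz'$. Every other point fails to be $X$-equivalent to at least one of the two, and so is $Y$-equivalent to both.

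One relation therefore has a single class, say $\sim_X$, so that $F_z=N(\mu(z),\sigma^2)$ for all $z$. Either $\mu$ is affine, or lemma 3 shows that $(G_z)$ is normal linear. ∎

## 3. A single sample size

Now let $(X,Y,Z)$ have a joint density $f$, with $X,Y$ scalar and $Z\in\mathbb R^q$. For a random sample of size $n$, let $S$ be the matrix of sums of squares and products about the mean. Let $T$ consist of the sample mean and all entries of $S$ except the $(X,Y)$ entry. In the Gaussian model with $X\perp\!\!\!\perp Y\mid Z$, the statistic $T$ is sufficient, and the test based on $r$ is the conditional test given $T$ (Koldanov *et al.*, 2017).

Let $\mathcal Q$ be the set of quadratic polynomials in $(x,y,z)$ with positive definite quadratic part and no $xy$ term. For $Q\in\mathcal Q$, let $f_Q$ be the density proportional to $e^{-Q}f$. Its moments are finite, and they are analytic functions of $Q$ on the convex set $\mathcal Q$.

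**Proposition 2**
*Let $q\ge1$, and let $f$ be positive and continuous on $\mathbb R^{q+2}$. The following are equivalent:*

*(i) one of $X,Y$ is normal given the other and $Z$, with constant variance and a mean affine in $Z$ alone;*

*(ii) $\mathbb E(r\mid T)=0$ for some $n\ge q+3$;*

*(iii) the partial correlation of $X$ and $Y$ given $Z$ is zero under $f_Q$ for every $Q\in\mathcal Q$;*

*(iv) $X\perp\!\!\!\perp Y\mid Z$, and for all sufficiently large $n$ the conditional distribution of $r$ given $Z_1,\dots,Z_n$ is almost surely Fisher's.*

*Proof.* Suppose that (i) holds for $X$. Given the observations of $Y$ and $Z$, the vector $U_X$ is uniform and independent of the fitted values of $X$ and of $|\Pi X|$. So, for every $n\ge q+3$, $r$ has Fisher's distribution and is independent of $(T,Z_1,\dots,Z_n)$. This gives (ii) and (iv). That (iv) implies (i) follows from proposition 1, by an approximation given in the appendix.

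Assume (ii). Let $D$ be the minor of $S$ with rows $(X,Z)$ and columns $(Y,Z)$. It equals $r$ times a function of $T$. The likelihood ratio of $f_Q$ to $f$ is also a function of $T$, so $\mathbb E_QD=0$. By the Cauchy–Binet formula and independence of the observations, $\mathbb E_QD$ is a positive multiple of the same minor of the covariance matrix of $f_Q$. This gives (iii).

It remains to derive (i) from (iii). The appendix shows that (iii) is inherited by almost every section obtained by fixing some linear coordinates of $z$.

*Step 1: conditional independence.* Fix all of $z$. In the section, weighted by $e^{-x^2-y^2}$, the covariance of $X$ and $Y$ vanishes under every linear exponential tilt. Its cumulant generating function is therefore additive, and the section factorizes. By continuity, $f=g(x,z)h(y,z)$ everywhere, with $g,h$ positive and continuous.

*Step 2: the case $q=1$.* Work under $f_Q$. Let $\tilde z$ be the centred covariate, with variance $v$, and let $\tilde x,\tilde y$ be the residuals from the linear regressions on it. Put

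$$A=\mathbb E\,\tilde x\tilde z^2,\qquad B=\mathbb E\,\tilde y\tilde z^2,\qquad c=\mathbb E\,\tilde x\tilde y\tilde z .$$

For three independent observations, let $D=\det(1,z_i,x_i)\det(1,z_i,y_i)$. Expanding the determinants gives

$$\mathbb E\Big\{D\prod_{i=1}^3(1+s\tilde z_i)\Big\}=6\det\begin{pmatrix}1&sv&0\\ sv&v+s\,\mathbb E\tilde z^3&sB\\0&sA&sc\end{pmatrix}.$$

By (iii), $\mathbb ED$ remains zero when small multiples of $z$ and $z^2$ are added to $Q$. So $D$ is orthogonal to every polynomial in $\sum z_i$ and $\sum z_i^2$, and the coefficients of $s$ and $s^2$ above vanish. The first gives $c=0$, and the second then gives $AB=0$. By analyticity in $Q$, one factor vanishes identically, say $A$.

Under the further tilt $e^{\theta z}$, the regression slope $\beta$ of $X$ on $Z$ has derivative $A/v=0$. Then $\mathbb E(X-\beta Z)$ has derivative $\operatorname{cov}(X-\beta Z,Z)=0$ as well. By uniqueness of Laplace transforms, $\mathbb E_Q(X\mid Z)$ is affine in $Z$ for every $Q\in\mathcal Q$.

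Let $M(\theta,z)$ be the mean of the density proportional to $e^{\theta x-x^2}g(x,z)$. The choice

$$Q=x^2-\theta x-\lambda xz+y^2+(1+\lambda^2)z^2$$

shows that $M(\theta+\lambda z,z)$ is almost everywhere affine in $z$, for all $\theta,\lambda$. Take $\lambda=0$ and rational $\theta$, and use continuity in $\theta$. This gives $M(\theta,z)=m_0(\theta)+m_1(\theta)z$ outside a fixed null set of $z$, with $m_0,m_1$ analytic.

Differentiating $m_0(\theta+\lambda z)+zm_1(\theta+\lambda z)$ twice at $z=0$ now gives $\lambda^2m_0''+2\lambda m_1'=0$ for all $\lambda$. Hence $m_0$ is affine and $m_1$ is constant. This identifies the cumulant generating function of $e^{-x^2}g(x,z)$ as a normal one. By continuity,

$$\log\{g(x,z)/g(0,z)\}=-\tfrac12px^2+x\,m(z) \tag{9}$$

everywhere, with $p$ constant and $m$ affine.

*Step 3: general $q$.* Call a line in $\mathbb R^q$ *$X$-regular* if (9) holds along it, and define *$Y$-regular* in the same way from $h$. Both properties are preserved under limits of lines. By step 2 and the inheritance of (iii), a dense set of lines has one of the two properties. Hence every line does.

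Suppose that all lines near a line $\ell$ are $X$-regular. Near any point of $\ell$, (9) then holds with continuous functions $p(z)$ and $m(z)$. For an open set of directions, the first derivative of $p$ and the second derivative of $m$ vanish in the sense of distributions. So $p$ is locally constant and $m$ is locally affine, and a single formula (9) holds on a neighbourhood of $\ell$. In particular, if every line is $X$-regular, then (9) holds on $\mathbb R^q$. Integrability gives $p>0$, and (i) follows. The same applies to $Y$.

Otherwise there are a line $\ell_1$ that is not $X$-regular and a line $\ell_2$ that is not $Y$-regular. Nearby lines have the same defects. So one formula (9) holds for $g$ near $\ell_2$, and one holds for $h$ near $\ell_1$. Choose $z_1\in\ell_1$ where the formula for $g$ fails, and $z_2\in\ell_2$ where the formula for $h$ fails; these points are distinct.

On the line joining them, the formula for $g$ holds near $z_2$ and fails at $z_1$, so this line is not $X$-regular. For the same reason it is not $Y$-regular. This is a contradiction. ∎

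## 4. Graphical models

### 4.1. The range of exact Gaussian inference

Let $\mathcal G(V,E)$ be any undirected graph on $k$ vertices, not necessarily decomposable. Its *Gaussian model* consists of the non-singular normal distributions, with arbitrary mean, whose concentration matrix vanishes at the missing edges. For a sample from a variable $W$, a *normal-theory test of size $\gamma$* is a possibly randomized test, based on $(\bar W,S)$, whose rejection probability equals $\gamma$ throughout this model.

**Proposition 3** (One-clique characterization)
*Let $k\ge3$, and let $f$ be a positive continuous density on $\mathbb R^k$. The following are equivalent:*

*(a) $f$ is a one-clique density (2) for $\mathcal G$;*

*(b) for some $n>k$ and some $\gamma\in(0,1)$, every normal-theory test of size $\gamma$ has rejection probability $\gamma$ under $f$;*

*(c) for each missing edge $(u,v)$, $W_u$ and $W_v$ are independent given the other variables, and their partial correlation test is exact conditionally on the observations of those variables, for all sufficiently large $n$;*

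*(d) for each missing edge $(u,v)$, the $(u,v)$ entry of the inverse covariance matrix of $f_Q$ is zero whenever $Q$ has positive definite quadratic part and no $w_uw_v$ term.*

*In this case (b) and (c) hold for every $n>k$ and every $\gamma$.*

*Proof.* Assume (a). Let $T_{\mathcal G}$ consist of $\bar W$ and the entries of $S$ on the diagonal and on the edges. This statistic is complete and sufficient in the Gaussian model. A normal-theory test $\varphi$ of size $\gamma$ therefore satisfies $\mathbb E_0(\varphi\mid T_{\mathcal G})=\gamma$, where $\mathbb E_0$ refers to $N_k(0,I)$.

The likelihood ratio of $f$ to $N_k(0,I)$ has the form $\psi(T_{\mathcal G})\prod_ih(W_{i,C})$. Consider the orthogonal $n\times n$ matrices that fix the vector of ones, acting on the data matrix. They preserve $(\bar W,S)$ and the standard normal distribution of the sample. So, in computing $\mathbb E_f\varphi$, we may replace $\prod_ih(W_{i,C})$ by its average $\bar h$ over this group.

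This average is an invariant function of the columns in $C$, and hence a function of $(\bar W_C,S_{CC})$. As $C$ is complete, it is a function of $T_{\mathcal G}$. Therefore

$$\mathbb E_f\varphi=\mathbb E_0(\varphi\,\psi\bar h)=\gamma\,\mathbb E_0(\psi\bar h)=\gamma,$$

which gives (b) for all $n>k$ and $\gamma$. Also, each missing edge has an end outside $C$, and this end satisfies condition (i) of proposition 2. That proposition and its proof give (c), for every $n>k$, and (d).

Conversely, assume (b), and fix a missing edge, with $r$ and $T$ as in section 3. For any function $\chi$ with $|\chi|\le1$, the test

$$\gamma+\min(\gamma,1-\gamma)\,r\,\chi(T)$$

is a normal-theory test of size $\gamma$. Hence $\mathbb E_f(r\mid T)=0$. By proposition 2, each of (b), (c) and (d) therefore implies condition (i) for every missing edge.

Let $A$ be the set of vertices $u$ for which $\partial\log f/\partial w_u$ exists and is an affine function, say $-g_u(w)$. Each missing edge has an end $u\in A$ such that $g_u$ does not involve the other end. In particular, $C=V\setminus A$ is complete.

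For $u,v\in A$, equality of the mixed derivatives gives $\partial g_u/\partial w_v=\partial g_v/\partial w_u$. So there is a quadratic $Q$, with no terms in $w_C$ alone, such that $\partial Q/\partial w_u=g_u$ for all $u\in A$. It has no product term at a missing edge, and $e^Qf$ depends only on $w_C$. This is (a). ∎

### 4.2. Skew-normal variates and selection

**Corollary 1**
*Let $W$ have density (1), with $k\ge3$ and conditional independence graph contained in $\mathcal G$. For $n>k$, every function of $(\bar W,S)$ whose distribution is constant over the Gaussian model of $\mathcal G$ has that same distribution under (1).*

*Proof.* The density has the form (2) with $C=\{u:\alpha_u\ne0\}$. Apply proposition 3 to indicator tests. ∎

The corollary covers the sample partial correlation at each missing edge. It also covers the Gaussian deviance of a decomposable graph, whose null distribution is free of parameters (Lauritzen, 1996, ch. 5). A skew-normal graph can thus be tested exactly without estimating $\alpha$ or $\tau$. This avoids the nearly flat likelihood reported by Capitanio *et al.* (2003, sect. 4.1).

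**Corollary 2**
*Let a population from the Gaussian model of $\mathcal G$, with $k\ge3$, be sampled with a positive continuous selection probability $s(w)$. For any fixed $n>k$, all normal-theory tests keep their size if and only if $s(w)=e^{-Q(w)}h(w_C)$, with $Q$ and $C$ as in (2).*

*Proof.* Apply proposition 3 to the density of the selected population. ∎

### 4.3. Limits of the results

The propositions concern size, and say nothing about power. Proposition 1 requires exactness design by design. It does not characterize the weaker property that $r$ has Fisher's distribution after averaging over a random design.

Its proof also needs a covariate in order to form two groups. We have not settled whether Fisher's distribution for the plain correlation of two independent variables, at all sample sizes, forces one of them to be normal.

For the uncentred correlation that statement is false, and the skew-normal family supplies an example. Let $X$ be continuous and symmetric about zero, and let $Y$ be independent of $X$ with density $2\phi(y)\Phi(\alpha y)$. Multiplying the $Y_i$ by independent random signs does not change the distribution of $\sum X_iY_i/(\sum X_i^2\sum Y_i^2)^{1/2}$, and it makes the $Y_i$ standard normal. The statistic therefore has its normal-theory distribution for every $n$, although neither variable need be normal.

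## Appendix

### From random to fixed designs

We show that (iv) implies (i) in proposition 2. Let $F_z,G_z$ be non-atomic versions of the conditional distributions of $X$ and $Y$ given $Z=z$. Fix $\varepsilon<1/2$. By Lusin's theorem, $z\mapsto(F_z,G_z)$ is weakly continuous on a compact set $K$ with $\mathbb P(Z\in K)>1-\varepsilon$. Replace $K$ by the support of the distribution of $Z$ restricted to $K$. This set has positive Lebesgue measure, so it lies in no hyperplane.

Every relative neighbourhood in $K^n$ has positive probability. Hence each design from $K$ of sufficiently large size is a limit of designs from $K$ for which the test is exact. The statistic $r$ is continuous in the design and the observations wherever the design has full rank and both residual vectors are non-zero. The latter holds almost surely, so exactness passes to the limit.

By proposition 1, one of the two families is normal linear on $K$. Let $\varepsilon\to0$ along a sequence for which it is always the same family. Any two of the sets $K$ overlap in positive measure, so the corresponding normal linear models coincide. Together with conditional independence, this gives (i).

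### Passage to sections

Condition (iii) is unaffected by an invertible linear change of $z$. Write $z=(z_1,z_2)$, where $z_1$ may be empty. Let $Q_1(x,y,z_1)$ have positive definite quadratic part and no $xy$ term, and put

$$Q=Q_1+|z_2-c|^2/(2\varepsilon^2).$$

For each monomial $P(x,y,z_1)$ of degree at most two, the function

$$z_2\mapsto\int Pe^{-Q_1}f\,dx\,dy\,dz_1$$

is integrable. Almost every $c$ is a Lebesgue point of all these functions, for a countable dense set of $Q_1$, and gives an integrable section $f(\cdot,\cdot,\cdot,c)$.

For such $c$, let $\varepsilon\to0$. Under $f_Q$, the covariance matrix of $(X,Y,Z_1,(Z_2-c)/\varepsilon)$ converges to a block diagonal matrix. Its blocks are the covariance matrix of the section weighted by $e^{-Q_1}$, and an identity matrix. The limit is non-singular, so the partial correlation converges too. It is therefore zero in the weighted section. Continuity in $Q_1$ extends this from the dense set to every $Q_1$.
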